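# Mean estimation over curved norm balls: When is the MLE optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case risk of the maximum likelihood estimator (MLE) in the Gaussian sequence model over uniformly non-square norm balls. This class contains all uniformly convex and all uniformly smooth balls, under arbitrary designs. If the local entropy of the ball has no long plateau, then the classical upper bound, the fixed point of the local Gaussian width, is also a lower bound. As a result, Dudley's entropy condition is *necessary* as well as sufficient for the MLE to be minimax rate-optimal. For such balls with an irreducible symmetry group, the plateau condition holds automatically, the risk has a closed form, and the MLE is rate-optimal exactly when a linear estimator is. For an arbitrary norm ball, we show that the largest factor by which the MLE can be suboptimal, over all designs, is the square root of a Dvoretzky dimension. Finally, in density estimation, we show that the Birgé–Massart rate is the exact rate of the MLE over uniformly convex non-Donsker classes.

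## 1 Introduction

This paper concerns the estimation of a Gaussian mean known to lie in the unit ball of a norm. Let $\Theta\subset\mathbb R^d$ be a centrally symmetric convex body, and observe

$$Y=\theta^\star+\sigma\xi,\qquad \theta^\star\in\Theta,\qquad \xi\sim\mathsf N(0,I_d).\tag{1}$$

The MLE is the Euclidean projection $\Pi_\Theta(Y)$. We write $\mathcal R^{\sf MLE}(\Theta,\sigma)$ for its worst-case mean squared error, $\mathcal M(\Theta,\sigma)$ for the minimax risk, and $\mathcal M^{\sf L}(\Theta,\sigma)$ for the minimax risk among linear estimators. Following Aolaritei, Jordan, Pathak and Ulichney [1], we study the *competitive ratios*

$$\mathfrak C^{\sf MLE}=\mathcal R^{\sf MLE}/\mathcal M,\qquad \mathfrak C^{\sf L}=\mathcal M^{\sf L}/\mathcal M.$$

### 1.1 The classical theory and its missing converse

Let $B$ be the Euclidean unit ball, let $R$ be the Euclidean radius of $\Theta$, and put $\Theta_r=\Theta\cap rB$. The *local Gaussian width* and the *local entropy* are

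$$\omega(r)=\mathbb E\sup_{v\in\Theta_r}\langle v,\xi\rangle,\qquad h(r)=\log N(\Theta_r,r/4),$$

where $N(T,s)$ is the least number of Euclidean balls of radius $s$ that cover $T$. The local entropy determines the minimax risk [15]. The local width bounds the risk of the MLE ([21, 3]; in this form, [1, Proposition 4]):

$$\mathcal R^{\sf MLE}(\Theta,\sigma)\lesssim\varepsilon_\star^2,\qquad \varepsilon_\star=\max\{r\in(0,R]:r^2\le\sigma\omega(r)\}.\tag{2}$$

The two rates agree at all noise levels under *Dudley's condition*:

$$\int_0^r\sqrt{h(s)}\,ds\le D\,r\sqrt{h(r)}\qquad\text{for all }r\le R/D.\tag{3}$$

Let $D(\Theta)$ be the infimum of the constants $D\ge1$ for which (3) holds.

When (3) fails, the classical theory does not decide whether the MLE is optimal. It remains optimal over hyperrectangles and over several shape-constrained classes [7, 10], while it is suboptimal over others [3, 11, 24].

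For the ball $B_p^d$ with $1<p<2$, the paper [1] found that the MLE is suboptimal at essentially the same noise levels at which Donoho and Johnstone [4] had shown linear estimators to be. Its proof uses the coordinatewise form of the projection. It leaves open which property of the ball is responsible, and it points out that the known general optimality criteria [3, 18] are hard to check.

### 1.2 Overview of our results

We address the following question.

> *For which norms does the classical theory give the true risk of the MLE?*

It suffices that no two-dimensional section of the ball be close to a parallelogram, and that the entropy have no long plateau. Under these conditions, (2) is an equivalence (Theorem 1) and (3) characterizes optimality (Theorem 2). If the ball has an irreducible symmetry group, the first condition alone forces the coincidence observed in [1] (Theorem 3).

The same mechanism has two further consequences. With Dvoretzky's theorem, it determines the worst competitive ratio over all designs for *every* norm (Theorem 4). It also applies outside the Gaussian model (Theorem 5).

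### 1.3 Organization and notation

**Organization:** Section 2 states the main results. Section 3 gives consequences and reviews earlier work. Section 4 contains the proofs, and Appendix A verifies some standard facts.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance, and $\|\cdot\|_\Theta$ for the norm with unit ball $\Theta$. The Gaussian width is $w(T)=\mathbb E\sup_{v\in T}\langle v,\xi\rangle$, and $\#A$ is the cardinality of $A$. Always $1/p+1/q=1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless a subscript shows a dependence.

## 2 Main results

### 2.1 The risk of the MLE over a curved ball

We say that $\Theta$ has **exponent** $p\in[1,2]$ if

$$\|x+y\|_\Theta^2+\|x-y\|_\Theta^2\le2^{2/p}\big(\|x\|_\Theta^2+\|y\|_\Theta^2\big)\qquad\text{for all }x,y.\tag{4}$$

Every norm has exponent $1$. A normed space has an exponent $p>1$ exactly when it is uniformly non-square [8], which includes all uniformly convex and all uniformly smooth spaces. By the Clarkson–McCarthy inequalities, $L_p$, $L_q$ and the corresponding Schatten classes have exponent $p$. Inequality (4) passes to sections and to linear images. It therefore covers Sobolev balls, as well as regression with any fixed design.

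We say that $\Theta$ is **$L$-regular**, where $L\ge2$, if

$$h(r/L)\ge\min\{2h(r),\,d/L\}\qquad\text{for all }r\le R.\tag{5}$$

In words, the effective number of parameters keeps growing as the resolution improves, until it is of order $d$.

**Theorem 1** (The classical bound is exact). *If $\Theta$ has exponent $p>1$ and is $L$-regular, then for every $\sigma>0$,*

$$q^{-2}\varepsilon_\star^2\ \lesssim_L\ \mathcal R^{\sf MLE}(\Theta,\sigma)\ \lesssim\ \varepsilon_\star^2.$$

The proof is in Section 4.2. The next result removes Gaussian widths from the criterion for optimality.

**Theorem 2** (Dudley's condition is necessary and sufficient). *Under the same hypotheses,*

$$D(\Theta)^{1/(q+1)}\ \lesssim_{p,L}\ \sup_{\sigma>0}\mathfrak C^{\sf MLE}(\Theta,\sigma)\ \lesssim\ D(\Theta)^2.$$

The proof is in Section 4.3. In both theorems the upper bound is classical, and the lower bound is our contribution.

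### 2.2 The MLE versus linear estimators

Call $\Theta$ **irreducible** if the orthogonal maps preserving it have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. Examples include all norms invariant under permutations and sign changes, all unitarily invariant matrix norms, mixed norms $\ell_a(\ell_b)$, and Lebesgue norms on spherical harmonics of a fixed degree.

**Theorem 3** (The MLE is optimal only when linear estimators are). *Every irreducible body is $L$-regular for a universal $L$. If it also has exponent $p>1$, then for every $\sigma>0$,*

$$\mathcal R^{\sf MLE}(\Theta,\sigma)\asymp_p\min\{\sigma^2d,\ \sigma w(\Theta),\ R^2\},\tag{6}$$

*and, at the same noise level,*

$$\frac{(\mathfrak C^{\sf L})^{1/q}}{\log(e\,\mathfrak C^{\sf L})}\ \lesssim_p\ \mathfrak C^{\sf MLE}\ \lesssim\ \mathfrak C^{\sf L}.\tag{7}$$

The proof is in Section 4.4. For $B_p^d$ with fixed $p\in(1,2)$, formula (6) recovers the rate $\min\{\sigma^2d,\sigma d^{1/q},1\}$ of [1]. That example also shows that the power $1/q$ in (7) is sharp. For the Schatten-$p$ ball of $n\times n$ matrices, the risk is of order $\min\{\sigma^2n^2,\sigma n^{1/2+1/q},1\}$. Our constants depend on $p$, so we do not recover the results of [1] for $p\le1$ or for $p$ tending to $1$.

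### 2.3 Arbitrary norms and the worst design

Now let $K\subset\mathbb R^d$ be any symmetric convex body. Regression with design $X$, constraint $K$ and prediction loss is model (1) with $\Theta=XK$. Let $\mathsf k(K)$ be the largest $m$ such that some linear image $T$ of $K$ satisfies $B_2^m\subset T\subset\frac54B_2^m$. This is the Dvoretzky dimension of the dual norm.

**Theorem 4** (The worst design). *For every symmetric convex body $K\subset\mathbb R^d$,*

$$\sup_{X\ne0,\ \sigma>0}\mathfrak C^{\sf MLE}(XK,\sigma)\asymp\sqrt{\mathsf k(K)},\qquad \sup_{X\ne0,\ \sigma>0}\mathfrak C^{\sf L}(XK,\sigma)\gtrsim\sqrt{d/\mathsf k(K)}.$$

The proof is in Section 4.5. For $d\ge2$, it is known [6] that $\mathsf k(K)\gtrsim\log d$ always, that $\mathsf k(B_1^d)\asymp\log d$, and that $\mathsf k(B_p^d)\asymp_p d^{2/q}$ for $1<p\le2$.

Thus no high-dimensional norm constraint makes the MLE optimal for all designs, and the $\ell_1$ ball comes closest, up to a constant. Moreover, the product of the two worst-case ratios is always at least $c\sqrt d$.

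### 2.4 A closer look at why the MLE fails

The lower bounds on the MLE above all come from one estimate, which needs no regularity and identifies hard instances. Put $\kappa=2^{-1/q}$.

**Proposition 1.** *If $\Theta$ has exponent $p>1$, then every $\theta\in\Theta$ with $|\theta|\le\varepsilon_\star$ satisfies*

$$\mathbb E|\Pi_\Theta(\theta+\sigma\xi)-\theta|^2\ge\tfrac1{400}\operatorname{dist}(\theta,\kappa\Theta)^2.$$

**Proof idea:** Compare the fits to $\theta+\sigma\xi$ and $\theta-\sigma\xi$. Their half-sum carries the signal, and their half-difference carries the fitted noise. If both had $\Theta$-norm close to one, the two fits would span a nearly square section of $\Theta$. So one of the two must be shrunk. When $|\theta|\le\varepsilon_\star$, fitting the noise is worth too much likelihood to give up, and the signal is shrunk instead.

## 3 Discussion

### 3.1 Consequences for polynomial entropy

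The following corollary uses the scaling of nonparametric regression with $n$ design points.

**Corollary 1.** *Let $\Theta\subset\mathbb R^n$ have exponent $p>1$ and radius $R\asymp1$. Suppose that $h(r)\asymp\min\{n,r^{-\gamma}\}$ for $r\le R$, where $\gamma>0$, and let $\sigma=n^{-1/2}$. For large $n$, with constants depending on these hypotheses, $\mathcal M\asymp n^{-2/(2+\gamma)}$, and:*

1. *if $\gamma<2$, then $\mathcal R^{\sf MLE}\asymp\mathcal M$;*
2. *if $\gamma=2$, then $n^{-1/2}(\log n)^{1/q}\lesssim\mathcal R^{\sf MLE}\lesssim n^{-1/2}\log n$;*
3. *if $\gamma>2$, then $\mathcal R^{\sf MLE}\asymp n^{-1/\gamma}$.*

Neither hypothesis of Theorem 1 can be dropped.

**Curvature is needed:** The hyperrectangle with half-sides $i^{-1/2-1/\gamma}$ has the entropy assumed in Corollary 1. Its MLE is coordinatewise clipping, which is rate-optimal for every $\gamma$ by the lower bound of [5].

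**Regularity is needed:** Take $\sigma=1$ and the ellipsoid with semi-axes $(d,1,\dots,1)$. Then $\varepsilon_\star^2\asymp\sqrt d$. However, the Lagrange conditions bound the error in the first coordinate by $|\xi_1|+1+|(Y_2,\dots,Y_d)|/\sqrt d$, so the risk is bounded.

### 3.2 Consequences for density estimation with $n$ observations

Let $\mu$ be a probability measure. Let $\mathcal V$ be the unit ball of a uniformly convex normed space of functions with $\mu$-mean zero. Assume that $\mathcal V$ is compact in the supremum norm and that $\|v\|_\infty\le1/2$ on $\mathcal V$. We observe $n$ independent draws from the $\mu$-density $1+v$, where $v\in\mathcal V$.

**Theorem 5** (The Birgé–Massart rate is exact). *Suppose that the metric entropies of $\mathcal V$ in $L_2(\mu)$ and in the supremum norm are both of order $s^{-\gamma}$ as the scale $s\to0$, where $\gamma>2$. Then any measurable MLE $\hat v$ over $\mathcal V$ satisfies, for large $n$,*

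$$\sup_{v\in\mathcal V}\mathbb E_v\|\hat v-v\|_{L_2(\mu)}^2\asymp_{\mathcal V}n^{-1/\gamma}.$$

The proof is in Section 4.6. The minimax rate here is the faster $n^{-2/(2+\gamma)}$ [23]. The theorem applies, for instance, to small mean-zero balls of the Sobolev space $W^{k,\rho}([0,1]^m)$ with $m/\rho<k<m/2$ and $\rho<\infty$.

### 3.3 Connections with prior work

**General criteria:** Chatterjee [3] expressed the error at a given parameter through the Gaussian width localized there. Prasadan and Neykov [18] characterized optimality by a Lipschitz property of that width over the whole body. Theorem 2 involves only the entropy at the origin. Kur, Putterman and Rakhlin [12] showed that suboptimality is always due to bias, and Kur and Rakhlin [13] bounded from below the smallest error over all targets. Pathak and Zhivotovskiy [16] related Gaussian widths to local entropy and statistical rates.

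**Lower bounds for particular classes:** Birgé and Massart [2] proved the upper bound $n^{-1/\gamma}$ and nearly matched it on specially constructed classes. Lower bounds for convex regression appear in [11], and Wang [22] obtained exact rates for convex and Lipschitz regression. Shang [19] found instance-specific rates for diagonal images of $\ell_p$ balls, using their separability. We know of no earlier matching lower bound that holds for a general class of norms.

**Arbitrary designs:** Zhang [24] exhibited an ellipsoid with ratio $\sqrt d$, and his recent paper [25, Lemma 7] implies the upper bound $\sqrt{\log d}$ for $B_1^d$. Our proof of Theorem 4 uses his ellipsoid and his maximum-volume argument.

**Geometric tools:** Kur and Bizeul [9] used uniform convexity to bound the error of minimum-norm interpolators from above. The merging step in Lemma 3 adapts Talagrand's growth inequality [20]. Lemma 4 combines Maurey's averaging with the Hermite projection argument behind Pisier's $K$-convexity bound [17]. Milman and Szarek [14] used related ideas for covering numbers.

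## 4 Proofs

Put $H_r(z)=\sup_{v\in\Theta_r}\langle v,z\rangle$. We use the following standard facts, which are verified in Appendix A.

**Lemma 1.** *For every symmetric convex body $\Theta$:*

(a) *The function $\omega$ is nondecreasing, while $\omega(r)/r$ and $h$ are nonincreasing. Also $\omega(r)\le r\sqrt d$ and $\mathbb EH_r(\xi)^2\le(1+\frac\pi2)\omega(r)^2$. For $r\le R$, we have $\log4\le h(r)\le d\log9$.*

(b) *If $T\subset\Theta$, then $\log N(T,s)\le\log N(T,4s)+h(2s)$.*

(c) *If $0\le\rho\le r$, then $r\sqrt{h(r)}\lesssim\omega(r)\le2\omega(\rho)+C\int_\rho^{2r}\sqrt{h(s)}\,ds$.*

(d) *If $A\subset\Theta_r$ is finite and $0<\rho\le r$, then $w(A)\lesssim r\sqrt{h(\rho)}+\rho\sqrt{\log\#A}$.*

(e) *For every $r>0$, we have $\min\{r^2,\sigma^2h(r)\}\lesssim\mathcal M\lesssim\max\{r^2,\sigma^2h(r)\}$.*

### 4.1 Proof of Proposition 1

Let $r=\varepsilon_\star$ and $z=\sigma\xi$. Define $x$ and $\Delta$ by $\Pi_\Theta(\theta\pm z)=x\pm\Delta$. The average of the two squared errors is

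$$\delta^2=|x-\theta|^2+|\Delta|^2.$$

Since the noise is symmetric, the risk at $\theta$ equals $\mathbb E\delta^2$. Note also that $1/(2q)\le1-\kappa\le1/q$.

Applying (4) to the points $x\pm\Delta\in\Theta$ gives $\|x\|_\Theta^2+\|\Delta\|_\Theta^2\le2\kappa^2$. Hence $x\in\kappa\Theta$ or $\Delta\in\kappa\Theta$. In the first case, $\delta\ge\operatorname{dist}(\theta,\kappa\Theta)$.

Suppose instead that $\Delta\in\kappa\Theta$. For $v\in\Theta$, test the variational inequalities of the two projections at $v$ and $-v$ respectively:

$$\big\langle(\theta-x)\pm(z-\Delta),\ -x\pm(v-\Delta)\big\rangle\le0.$$

Adding them cancels the cross terms and gives

$$\langle z-\Delta,v-\Delta\rangle\le\langle\theta-x,x\rangle\le\langle\theta-x,\theta\rangle\le\delta r.\tag{8}$$

The choice $v=\Delta/\kappa$ yields $\langle z-\Delta,\Delta\rangle\le\kappa\delta r/(1-\kappa)$. Substituting this back into (8), for $v\in\Theta_r$ we obtain

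$$\langle z,v\rangle\le\langle\Delta,v\rangle+\frac{\delta r}{1-\kappa}\le3q\,\delta r.$$

Thus in the second case, $\delta\ge\sigma H_r(\xi)/(3qr)$.

By Lemma 1(a) and the Paley–Zygmund inequality, the event $H_r(\xi)\ge\omega(r)/2$ has probability at least $1/11$. On this event, since $\sigma\omega(r)\ge r^2$,

$$\delta\ge\min\{\operatorname{dist}(\theta,\kappa\Theta),\ r/(6q)\}\ge\tfrac16\operatorname{dist}(\theta,\kappa\Theta).$$

The last step uses $\operatorname{dist}(\theta,\kappa\Theta)\le(1-\kappa)|\theta|\le r/q$. As $11\cdot36<400$, the claim follows. ∎

### 4.2 Proof of Theorem 1

Regularity supplies a parameter to which Proposition 1 can be applied.

**Lemma 2.** *Let $\Theta$ be $L$-regular, let $r\le R$, and put $t=4L^2$. Let $\kappa=2^{-1/q}$ for any $q\ge2$. Then either $h(r/t)\ge d/L$, or some $\theta\in\Theta_r$ has $\operatorname{dist}(\theta,\kappa\Theta)\gtrsim_L r/q$.*

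**Completing the proof of Theorem 1:** The upper bound is (2). For the lower bound, apply Lemma 2 with $r=\varepsilon_\star$. In the second alternative, Proposition 1 gives the result. In the first, Lemma 1(e) gives

$$\mathcal R^{\sf MLE}\ge\mathcal M\gtrsim_L\min\{\varepsilon_\star^2,\sigma^2d\}=\varepsilon_\star^2,$$

because $\varepsilon_\star\le\sigma\omega(\varepsilon_\star)/\varepsilon_\star\le\sigma\sqrt d$. ∎

#### 4.2.1 Proof of Lemma 2

Put $s=r/t$. We use twice that projection onto a convex set containing the origin does not increase the Euclidean norm.

Suppose first that every point of $\Theta_s$ is within $s/8$ of $t^{-1}\Theta$. Then $\Theta_s\subset t^{-1}\Theta_r+(s/8)B$, and Lemma 1(b) gives

$$h(s)\le\log N(\Theta_r,r/8)\le h(r)+h(r/4)\le2h(r/4).$$

Two applications of (5) give $h(s)\ge\min\{4h(r/4),d/L\}$. Since $h(r/4)>0$, it follows that $h(s)\ge d/L$.

Otherwise, choose $x_0\in\Theta_s$ with $\operatorname{dist}(x_0,t^{-1}\Theta)>s/8$. Let $I=\lceil q\log_2t\rceil$, and define $x_{i+1}=\Pi_{\kappa^{i+1}\Theta}(x_i)$. Then $x_I\in t^{-1}\Theta$, so $|x_i-x_{i+1}|\ge s/(8I)$ for some $i<I$.

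Take $\theta=\kappa^{-i}x_i\in\Theta$. Since $\kappa^{-i}\le t$ and $|x_i|\le s$, we have $|\theta|\le r$. Finally,

$$\operatorname{dist}(\theta,\kappa\Theta)=\kappa^{-i}|x_i-x_{i+1}|\ge s/(8I)\gtrsim_L r/q.\qquad∎$$

### 4.3 Proofs of Theorem 2 and Corollary 1

Sudakov's inequality uses a single scale. Under (4), the contributions of different scales accumulate.

**Lemma 3** (Multiscale minoration). *There is a universal $\Lambda\ge4$ with the following property. If $\Theta$ has exponent $p$, and the radii $r_1,\dots,r_m$ satisfy $r_1\le R$ and $r_{i+1}\le r_i/\Lambda$, then*

$$\omega(r_1)\gtrsim m^{1/q}\min_{i\le m}r_i\sqrt{h(r_i)}.$$

**Completing the proof of Theorem 2:** For the upper bound, suppose that (3) holds with constant $D$, and put $r=\varepsilon_\star/D$. By Lemma 1(a,c),

$$\varepsilon_\star\le\sigma\omega(r)/r\lesssim D\sigma\sqrt{h(r)}.$$

Lemma 1(e) then gives $\mathcal M\gtrsim\varepsilon_\star^2/D^2$, and (2) finishes this direction.

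For the lower bound, put $\mathfrak C=\sup_\sigma\mathfrak C^{\sf MLE}(\Theta,\sigma)$. By Theorem 1 and Lemma 1(e), there is $A\ge1$ with $A^2\lesssim_{p,L}\mathfrak C$ such that

$$\varepsilon_\star^2\le\tfrac12A^2\max\{s^2,\sigma^2h(s)\}\qquad\text{for all }s,\sigma>0.$$

Given $s\le R/A$, choose $\sigma=(As)^2/\omega(As)$. Then $\varepsilon_\star\ge As$, which forces $s\le\sigma\sqrt{h(s)}$. Therefore

$$\omega(s)\le\omega(As)=A^2s^2/\sigma\le A^2s\sqrt{h(s)}\qquad\text{for all }s\le R/A.\tag{9}$$

Fix $r\le R/A$, and apply Lemma 3 with $r_i=r\Lambda^{1-i}$. Together with (9), it gives $\omega(r)\gtrsim m^{1/q}A^{-2}\omega(r\Lambda^{-m})$. Hence there is $m\lesssim_pA^{2q}$ such that $\omega(r\Lambda^{-m})\le\omega(r)/2$ for all $r\le R/A$. By Lemma 1(c) and (9),

$$\int_0^r\sqrt{h(s)}\,ds\lesssim\int_0^r\frac{\omega(s)}s\,ds\le2m(\log\Lambda)\,\omega(r)\lesssim_pA^{2q+2}\,r\sqrt{h(r)}.$$

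Thus $D(\Theta)\lesssim_{p,L}\mathfrak C^{q+1}$. ∎

**Proof of Corollary 1:** The entropy hypothesis implies (5), and Lemma 1(e) gives the minimax rate. By Theorem 1, it remains to estimate $\omega$.

If $\gamma<2$, Lemma 1(c) gives $\omega(r)\lesssim r^{1-\gamma/2}$. If $\gamma>2$, it gives $\omega(r)\asymp n^{1/2-1/\gamma}$ for $r\ge n^{-1/\gamma}$. If $\gamma=2$, it gives $\omega(r)\lesssim\log n$, while Lemma 3, applied to radii between $n^{-1/2}$ and $n^{-1/4}$, gives $\omega(n^{-1/4})\gtrsim(\log n)^{1/q}$. Solving for $\varepsilon_\star$ gives the three claims. ∎

#### 4.3.1 Proof of Lemma 3

Let $W=\min_ir_i\sqrt{h(r_i)}$. If $r_1\ge mW$, the claim follows from $\omega(r_1)\gtrsim r_1$. Otherwise, $r_i\le W$ for all $i>m/2$. Keeping at least a quarter of the indices, we may thus assume that $r_1\le W$ and that $m$ is a power of two.

Choose an $(r_i/4)$-separated set $A_i\subset\Theta_{r_i}$ with $\lceil\exp(W^2/r_i^2)\rceil$ points. Then $\log\#A_i\le2W^2/r_i^2$, and Sudakov's inequality gives $w(A_i)\ge c_0W$.

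**Merging two sets:** Let $A,A'\subset\lambda\Theta$ be finite, with $A'\subset\rho B$. By (4), each pair $(a,b)\in A\times A'$ has a sign $s(a,b)$ such that $a+s(a,b)b\in2^{1/p}\lambda\Theta$. Let $A\oplus A'$ be the set of these points, and put $A'_a=\{s(a,b)b:b\in A'\}$.

The variables $\max_{b\in\pm A'_a}\langle b,\xi\rangle$ are $\rho$-subgaussian about their means. Since $A'\subset A'_a\cup(-A'_a)$, it follows that $w(A'_a)\ge w(A')-\rho\sqrt{2\log2}$. Choosing $a$ to maximize $\langle a,\xi\rangle$, we obtain

$$\begin{aligned}w(A\oplus A')&\ge w(A)+\mathbb E\min_{a\in A}\max_{b\in A'_a}\langle b,\xi\rangle\\&\ge w(A)+w(A')-2\rho\sqrt{\log(2\#A)}.\end{aligned}\tag{10}$$

**Merging all scales:** Merge $A_1,\dots,A_m$ along a complete binary tree, always joining adjacent blocks of indices with the coarser block on the left. Consider the merge whose left block ends at index $i$. The right set has radius at most $2r_{i+1}$. The left set $A$ satisfies

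$$\log(2\#A)\le\log2+\sum_{k\le i}2W^2/r_k^2\le4W^2/r_i^2.$$

So the loss in (10) is at most $8W/\Lambda$. There are $m-1$ merges. If $\Lambda\ge16/c_0$, the final set therefore has width at least $c_0mW/2$. It lies in $m^{1/p}\Theta\cap2r_1B\subset2m^{1/p}\Theta_{r_1}$, which proves the lemma. ∎

### 4.4 Proof of Theorem 3

Irreducibility lets us amplify the entropy present at a single scale.

**Lemma 4** (Amplification). *Let $\Theta$ be irreducible with exponent $p\in[1,2]$. Let $r\le R$ and $j=h(r)$. If $m\ge2$ is a power of two with $mj\le cd$, then*

$$w(\Theta)\gtrsim\frac{m^{1/q}\,r\sqrt j}{\log m},\qquad h\Big(\frac{cr}{\sqrt m\log m}\Big)\gtrsim\frac{mj}{\log^2m}.\tag{11}$$

**Regularity:** Every body has exponent $1$. Apply the second bound in (11) with $m$ a large universal constant. Either $h(r)>cd/m$, or the entropy at least doubles when $r$ is divided by a universal constant. This is (5).

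**Proof of (6):** Write $w=w(\Theta)$ and $r_0=w/\sqrt d$. Let $\phi(y)=y^{1/2-1/q}\log(9y)$, which is positive and increasing for $y\ge1/\log9$. We claim that

$$r\lesssim r_0\,\phi\big(d/h(r)\big)\qquad\text{for all }r\le R.\tag{12}$$

If $h(r)\le cd/2$, this is the first bound in (11) with the largest admissible $m$. Otherwise it follows from Lemma 1(c).

Since $\phi(y)\lesssim_py^{1/(2p)}$, inequality (12) gives $\sqrt{h(r)}\lesssim_p\sqrt d\,(r_0/r)^p$. By monotonicity this extends to $r\le2R$. For $\rho\le R$, Lemma 1(c) now yields

$$w\le2\omega(\rho)+C_p\,w\,(r_0/\rho)^{p-1},$$

and this is trivial for $\rho>R$. Hence $\omega(\rho)\ge w/4$ for some $\rho\asymp_pr_0$. By Lemma 1(a), we conclude that $\omega(r)\asymp_p\min\{r\sqrt d,w\}$ for all $r$. Solving for $\varepsilon_\star$ and applying Theorem 1 proves (6).

**Proof of (7):** The worst-case risk of a linear estimator is convex in its matrix. After averaging, we may assume that the matrix commutes with the symmetries of $\Theta$. By irreducibility it is then $\alpha$ times an orthogonal matrix, for some $\alpha\ge0$, and its risk is at least $(1-\alpha)_+^2R^2+\alpha^2\sigma^2d$. The estimators $0$ and $Y$ give a matching upper bound, so $\mathcal M^{\sf L}\asymp\min\{\sigma^2d,R^2\}$.

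With (2), this proves the upper bound in (7). With (6), it proves the lower bound when $\sigma w\ge\min\{\sigma^2d,R^2\}$.

In the remaining case, $\mathcal R^{\sf MLE}\asymp_p\sigma w$. Put $y=\sigma^2d/\mathcal M\ge\mathfrak C^{\sf L}$ and $r=c\sqrt{\mathcal M}\le R$. For small $c$, Lemma 1(e) gives $h(r)\gtrsim d/y$. By (12),

$$\sqrt{\mathcal M}\lesssim r_0\,y^{1/2-1/q}\log(ey)=\frac{\sigma w}{\sqrt{\mathcal M}}\,y^{-1/q}\log(ey).$$

Thus $\mathfrak C^{\sf MLE}\gtrsim_py^{1/q}/\log(ey)$. This function of $y\ge1$ is increasing up to a factor $q$, and (7) follows. ∎

#### 4.4.1 Proof of Lemma 4

Choose an $(r/4)$-separated set $A\subset\Theta_r$ with $e^j$ points. Its width $W=w(A)$ satisfies $c_0r\sqrt j\le W\le r\sqrt{2j}$. Let $a(y)\in A$ be a measurable maximizer of $\langle\cdot,y\rangle$. With $g$ drawn from Haar measure on the symmetry group, define

$$F(y)=\mathbb E_g\big[g^{-1}a(gy)\big].$$

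Write $F=\sum_{\ell\ge0}F_\ell$ for its Hermite expansion.

The map $a$ is almost everywhere the gradient of a Lipschitz function. Gaussian integration by parts therefore shows that $\mathbb E[a(\xi)\xi^\top]$ is symmetric, and its trace is $W$. Its group average $\mathbb E[F(\xi)\xi^\top]$ is symmetric and commutes with an irreducible group, so it is scalar. Hence $F_1(y)=(W/d)y$.

**Isolating the linear term:** By Bernstein's inequality, $|P'(0)|\le2k\sup_{|t|\le1/2}|P(t)|$ for polynomials of degree at most $k$. The Hahn–Banach theorem then gives a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $b\in[2,2k]$, with $\int P\,d\nu=P'(0)$ for all such $P$. Let $s=d\nu/d|\nu|$ be its sign.

For $i\le m$, draw $t_i\sim|\nu|/b$, a Haar element $g_i$, and a standard Gaussian vector $\xi_i$, independently of each other and of $\xi$. Set

$$Z_i=s(t_i)\,g_i^{-1}a\Big(g_i\big(t_i\xi+\sqrt{1-t_i^2}\,\xi_i\big)\Big)\in\Theta_r,\qquad S=\sum_{i=1}^mZ_i.$$

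Given $\xi$, the $Z_i$ are independent. By Mehler's formula, their common conditional mean is

$$u=\frac1b\sum_{\ell\ge0}\Big(\int t^\ell\,d\nu\Big)F_\ell(\xi).$$

It follows that

$$\mathbb E\langle S,\xi\rangle=\frac{mW}b,\qquad\|u\|_{L^2}\le\frac W{b\sqrt d}+2^{-k}r.\tag{13}$$

The collection $\tau=(t_i,g_i)_{i\le m}$ is independent of $\xi$, and given $\tau$, the sum $S$ takes at most $e^{mj}$ values. By Cauchy–Schwarz and the Gaussian maximal inequality, every random vector $V$ that is a function of $(S,\tau)$ satisfies

$$\mathbb E\langle V,\xi\rangle\le C_1\sqrt{mj}\,\|V\|_{L^2},\tag{14}$$

where $C_1\ge1$ is universal. Take $k$ to be a large multiple of $\log m$. If $mj\le cd$ with $c$ small, then (13) gives

$$C_1\sqrt{mj}\,\|u\|_{L^2}\le W/(2b).\tag{15}$$

**The width bound:** For independent symmetric vectors $U_1,\dots,U_m$, iterating (4) gives

$$\mathbb E\Big\|\sum_iU_i\Big\|_\Theta^2\le m^{2/p-1}\sum_i\mathbb E\|U_i\|_\Theta^2.$$

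Symmetrizing conditionally on $\xi$, we get $\mathbb E\|S-mu\|_\Theta^2\le4m^{2/p}$. Let $V=\mathbb E[mu\mid S,\tau]$. Jensen's inequality gives $\mathbb E\|S-V\|_\Theta^2\le4m^{2/p}$ and $\|V\|_{L^2}\le m\|u\|_{L^2}$. By (13)–(15) and Lemma 1(a),

$$\frac{mW}{2b}\le\mathbb E\langle S-V,\xi\rangle\le\mathbb E\big[\|S-V\|_\Theta\,H_R(\xi)\big]\le4m^{1/p}\,w(\Theta).$$

This is the first bound in (11).

**The entropy bound:** Put $r'=2r/\sqrt m$. By (15), we have $\|u\|_{L^2}\le r/\sqrt m$, and hence $\|S/m\|_{L^2}\le r'$. Also $S/m\in\Theta$.

Let $A_\tau\subset\Theta_{r'}$ consist of the origin and the projections onto $r'B$ of the values that $S/m$ can take given $\tau$. Then

$$\langle S/m,\xi\rangle\le\big(1+|S/m|/r'\big)\max_{v\in A_\tau}\langle v,\xi\rangle.$$

Given $\tau$, the maximum has $L^2$ norm at most $w(A_\tau)+r'$. Cauchy–Schwarz and Lemma 1(a,d) therefore give, for $\rho\le\min\{r',R\}$,

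$$\frac{c_0r\sqrt j}b\le\frac Wb\lesssim r'\sqrt{h(\rho)}+\rho\sqrt{mj}.$$

Choose $\rho=cr/(b\sqrt m)$ with $c$ small enough to absorb the last term. Then $h(\rho)\gtrsim mj/b^2$. Since $b\lesssim\log m$, this is the second bound in (11). ∎

### 4.5 Proof of Theorem 4

We regard $XK$ as a body in its linear span, which changes none of the risks. We use Milman's form of Dvoretzky's theorem [6, 17]: a symmetric convex body $T$ of radius $\operatorname{rad}(T)$ has an orthogonal projection of rank at least $c\,w(T)^2/\operatorname{rad}(T)^2$ that is within a factor $5/4$ of a ball. With $\mathsf k=\mathsf k(K)$, every linear image $T$ of $K$ therefore satisfies

$$w(T)\lesssim\sqrt{\mathsf k}\,\operatorname{rad}(T).\tag{16}$$

**Lower bound:** We may assume that $\mathsf k\ge16$. Take an image $T$ with $B_2^{\mathsf k}\subset T\subset\frac54B_2^{\mathsf k}$. It satisfies (4) with $2^{2/p}=25/8<4$, so its exponent is a universal $p>1$.

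Let $a=\mathsf k^{1/4}/2$, let $\Theta=\operatorname{diag}(a,1,\dots,1)\,T$, and let $\sigma=1$. Then $a\le R\le5a/4$ and $w(\Theta)\ge\sqrt{\mathsf k}/2\ge R^2$, so $\varepsilon_\star=R$. Proposition 1, applied at a longest vector of $\Theta$, gives $\mathcal R^{\sf MLE}\gtrsim R^2\asymp\sqrt{\mathsf k}$. On the other hand, the estimator $(Y_1,0,\dots,0)$ has risk at most $3$.

**Upper bound:** Let $\Theta=XK$, rescaled so that $\sigma=1$. If $R\le1$, then $\mathcal R^{\sf MLE}\le4R^2\lesssim\mathcal M$ by Lemma 1(e). Otherwise $\mathcal M\gtrsim1$. Put $n=\lceil C_2\mathcal M\rceil\lesssim\mathcal M$, with $C_2$ a large constant. If $\Theta$ has dimension less than $n$, then $\mathcal R^{\sf MLE}\le n$ and we are done.

Otherwise, choose $x_1,\dots,x_n\in\Theta$ spanning a parallelepiped of maximal volume. Let $E_i$ be the span of all these vectors except $x_i$, and put $\delta_i=\operatorname{dist}(x_i,E_i)$. By maximality, $\Theta\subset E_i+\delta_iB$.

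Suppose that $\delta_i\ge2n$ for every $i$, and let $\zeta$ be a standard Gaussian vector in the span of the $x_i$. The dual basis vectors have lengths $1/\delta_i$, so $\mathbb E\|\zeta\|_\Theta\le\sum_i1/\delta_i\le1/2$. By Markov's inequality, $\zeta\in\Theta_{2\sqrt n}$ with probability at least $1/4$.

By the chi-square Chernoff bound, any ball of radius $\sqrt n/2$ contains $\zeta$ with probability at most $e^{-0.3n}$. Hence

$$h(2\sqrt n)\ge\max\{0.3n-\log4,\ \log4\}\ge0.15n.$$

Lemma 1(e) then gives $\mathcal M\gtrsim n$, which is a contradiction for large $C_2$.

Thus $\delta_i<2n$ for some $i$. Decompose along $E_i$ and its orthogonal complement, and apply (16) to the second component. This gives $\omega(r)\le r\sqrt n+Cn\sqrt{\mathsf k}$. By (2), $\mathcal R^{\sf MLE}\lesssim n\sqrt{\mathsf k}\lesssim\sqrt{\mathsf k}\,\mathcal M$.

**Linear estimators:** Choose $X$ so that $B$ is the ellipsoid of least volume containing $\Theta=XK$, and let $\sigma=d^{-1/2}$. By John's theorem, $\Theta$ supports a prior with second moment matrix $I/d$. Under this prior, the estimator $AY$ has risk $(\|I-A\|_F^2+\|A\|_F^2)/d\ge1/2$. By (2) and (16), $\mathcal M\lesssim\sigma w(\Theta)\lesssim\sqrt{\mathsf k/d}$. ∎

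### 4.6 Proof of Theorem 5

Here two independent samples replace the reflection of the noise. Constants may depend on $\mathcal V$. Write $\|\cdot\|$ for the norm of $\mathcal V$ and $|\cdot|$ for that of $L_2(\mu)$, and put $\eta=n^{-1/\gamma}$. Let $P$ have density $1+v_0$, let $P_n$ be the empirical measure, and set $\ell_n(v)=P_n\log(1+v)$.

**Step 1: the likelihood process is Lipschitz in $\|\cdot\|$.** Write $\log(1+a)-\log(1+b)=(a-b)\psi(a,b)$, where $\psi$ is bounded and Lipschitz on $[-\frac12,\frac12]^2$. The class $\{u\,\psi(v,v'):u,v,v'\in\mathcal V\}$ is uniformly bounded and has supremum-norm entropy $O(s^{-\gamma})$.

Let $Z$ be the supremum of $|P_n-P|$ over this class. The entropy integral truncated at $\eta$ gives $\mathbb EZ\lesssim\eta$, and bounded differences give $\operatorname{Var}Z\lesssim1/n\le\eta^2$. Thus $\|Z\|_{L^2}\lesssim\eta$, and for all $v,v'\in\mathcal V$,

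$$(P_n-P)\big[\log(1+v)-\log(1+v')\big]\le\|v-v'\|\,Z.\tag{17}$$

Since $\ell_n(\hat v)\ge\ell_n(v_0)$, the Kullback–Leibler divergence from the truth to the fit is at most $2Z$. The densities are bounded, so this divergence dominates a multiple of $|\hat v-v_0|^2$. This proves the upper bound.

**Step 2: fitting the noise gains order $\eta$.** Assume that $|v_0|^2\le\eta$. For some $a>0$, the class $\mathcal V$ contains $e^{an}$ points that are $\eta$-separated in $L_2(\mu)$. It is also covered by $e^{an/2}$ supremum-norm balls of radius $C\eta$.

Take the separated points lying in the most populated ball, subtract one of them from all, and divide by two. After discarding points, we obtain an $(\eta/2)$-separated set $U\subset\mathcal V$ with $\|u\|_\infty\le C\eta$ on $U$ and $\#U=\lceil e^{a'n}\rceil$, where $a'>0$ is as small as we wish.

Since $1+v_0\ge1/2$, Hoeffding's inequality and a union bound show that, for small $a'$, the set $U$ is $(\eta/4)$-separated in $L_2(P_n)$ with probability at least $1/2$. On that event, Sudakov's inequality gives

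$$\mathbb E_g\max_{u\in U}\frac1n\sum_ig_iu(X_i)\gtrsim\eta,$$

where the $X_i$ are the observations and the $g_i$ are independent standard Gaussians.

Because $\|u\|_\infty\le C\eta$, truncating the $g_i$ at a large constant loses at most half of this bound. The contraction principle then gives the same order for random signs. Finally, $Pu=\int uv_0\,d\mu$ is $O(\eta^{3/2})$, so desymmetrization yields $\mathbb E\max_{u\in\pm U}P_nu\gtrsim\eta$ for large $n$. Since $\log(1+u)\ge u-u^2$, we conclude that $\mathbb E\ell_n(\hat v)\ge c_1\eta$ for a constant $c_1\in(0,1)$.

**Step 3: curvature forces an error.** Assume now that $|v_0|^2\le c_1\eta/2$. Let primes refer to an independent sample. By independence and Gibbs' inequality, $\mathbb E\ell_n(\hat v')\le P\log(1+v_0)\le|v_0|^2$. Using Step 2 and then (17),

$$\begin{aligned}c_1\eta&\le\mathbb E\big[\ell_n(\hat v)-\ell_n(\hat v')+\ell_n'(\hat v')-\ell_n'(\hat v)\big]\\&\le\mathbb E\big[\|\hat v-\hat v'\|(Z+Z')\big]\lesssim\eta\,\big(\mathbb E\|\hat v-\hat v'\|^2\big)^{1/2}.\end{aligned}$$

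As $\|\hat v-\hat v'\|\le2$, there is a constant $\beta>0$ such that $\|\hat v-\hat v'\|\ge\beta$ with probability at least $\beta$. On that event, uniform convexity places $(\hat v+\hat v')/2$ in $\kappa\mathcal V$, for a constant $\kappa\in[2^{-1/2},1)$. Therefore

$$\mathbb E|\hat v-v_0|^2\ge\mathbb E\Big|\frac{\hat v+\hat v'}2-v_0\Big|^2\ge\beta\operatorname{dist}(v_0,\kappa\mathcal V)^2.$$

It remains to choose $v_0$. The proofs of Lemma 1(b) and Lemma 2 apply unchanged to compact symmetric convex subsets of $L_2(\mu)$, with $d=\infty$. The former gives

$$\log N(\mathcal V,r/2)\le\log N(\mathcal V,4^kr/2)+k\,h(r).$$

Taking $k$ to be a large constant shows that $h(r)\asymp r^{-\gamma}$, so (5) holds with $d=\infty$. Lemma 2, with $r^2=c_1\eta/2$, now supplies an admissible $v_0$ with $\operatorname{dist}(v_0,\kappa\mathcal V)^2\gtrsim\eta$. ∎

## References

1. L. Aolaritei, M. I. Jordan, R. Pathak, A. Ulichney. Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.
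2. L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.
3. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.
4. D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 1994.
5. D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1990.
6. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
7. Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49, 2021.
8. M. Kato, L. Maligranda, Y. Takahashi. On James and Jordan–von Neumann constants and the normal structure coefficient of Banach spaces. *Studia Math.* 144, 2001.
9. G. Kur, P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: The role of 2-uniform convexity. arXiv:2603.28956.
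10. G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
11. G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.* 52, 2024.
12. G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.
13. G. Kur, A. Rakhlin. On the minimal error of empirical risk minimization. arXiv:2102.12066.
14. V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. *Lecture Notes in Math.* 1745, 2000.
15. M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69, 2023.
16. R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
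17. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
18. A. Prasadan, M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.
19. Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.
20. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
21. S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.
22. X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
23. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.
24. L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* 41, 2013.
25. L. Zhang. Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.

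## Appendix A: Proof of Lemma 1

**(a)** The sets $\Theta_r$ increase with $r$, while the sets $\Theta_r/r$ decrease. For $r\le R$, the set $\Theta_r$ contains a segment of length $2r$ and lies in $rB$, which gives the bounds on $h$ and $\omega$. The function $H_r$ is $\min\{r,R\}$-Lipschitz and has mean at least $\sqrt{2/\pi}\min\{r,R\}$. The Gaussian Poincaré inequality then gives the moment bound.

**(b)** Cover $T$ by balls of radius $4s$. Projecting the centers onto $\Theta$ preserves the cover. For $x\in\Theta$, we have $\Theta\cap(x+4sB)\subset x+2\Theta_{2s}$. The latter set is covered by $e^{h(2s)}$ balls of radius $s$.

**(c)** The lower bound is Sudakov's inequality. For the upper bound with $\rho>0$, chain through minimal covers of $\Theta_r$ at the radii $s_k=4^k\rho$, with centers in $\Theta_r$. The final remainder lies in $2\Theta_\rho$. By (b), the links contribute at most

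$$C\sum_{s_k<r}s_k\sum_{i\ge k,\ s_i<r}\sqrt{h(2s_i)}\lesssim\sum_{s_i<r}s_i\sqrt{h(2s_i)}\le\int_\rho^{2r}\sqrt{h(s)}\,ds.$$

The case $\rho=0$ follows by taking a limit.

**(d)** Apply Dudley's inequality to $A$. For $s<\rho$, use $N(A,s)\le\#A$. For $\rho\le s\le r$, part (b) gives $\log N(A,s)\le h(\rho)\lceil\log_4(r/s)\rceil$.

**(e)** Let $c^*\ge4$ be a sufficiently large universal constant. Let $\bar h(r)$ be the logarithm of the largest cardinality of an $(r/c^*)$-separated subset of $\Theta\cap(\theta+rB)$, maximized over $\theta\in\Theta$. Neykov's theorem [15], in the form recorded in [18, Section 1.2], states that

$$\mathcal M\asymp\sup\{r^2:r^2\le\sigma^2\bar h(r)\}.$$

We have $h(r)\le\bar h(r)$, and (b) gives $\bar h(r)\lesssim h(r/c^*)$. Since $h$ is nonincreasing, it follows that $\mathcal M\asymp\sup_{r>0}\min\{r^2,\sigma^2h(r)\}$. This implies both inequalities in (e). ∎
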